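# Factor Graph Neural Networks Can Replace Every Finite-State Order-Invariant Aggregator by Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

A message passing network compresses the $n$ messages arriving at a node with an aggregator, usually a sum or a maximum. The standard universality arguments for these aggregators need a state that is linear in $n$ or exponential in the message length, and richer learned aggregators have been proposed in their place. We prove that depth removes this cost. Every order-invariant recurrent aggregator with $b$ bits of state is simulated exactly by $\mathrm{poly}(b,\log n)$ layers of sum pooling with $\mathrm{poly}(b,\log n)$ bits of state. Messages must be allowed to depend on the state of the receiving node, as they do in Factor Graph Neural Networks (FGNNs).

The simulation follows from a structure theorem that assumes no symmetry. If every unfolding of a function has at most $2^b$ distinct rows, then after $\mathrm{poly}(b,\log n)$ layers of max pooling its value is determined by one sum of short vectors with entries in $\{-1,0,1\}$. An approximate version gives Max-Product messages from a state polynomial in the largest max-plus rank of an unfolding and polylogarithmic in the order, the numerical range and the inverse error. It gives similar bounds for Sum-Product. We also show that in a single layer every aggregator fixed in advance incurs an exponential loss. Our bounds count layers and bits of state; they do not bound the number of parameters in the local maps.

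## 1. Introduction

A higher-order factor couples many variables, and a network that models it must pass their joint effect through the feature of one node. Zhang et al. (2023) obtained the Factor Graph Neural Network from a case in which this is easy. If a factor is a sum of $R$ rank-1 tensors, its Sum-Product messages are computed from a Hadamard product of $R$-dimensional vectors. If it is a maximum of few rank-1 tensors, a similar construction gives its Max-Product messages. They then replaced the Hadamard product by sum or max pooling between learned maps, on the grounds that these are universal and may learn a better aggregator.

Universality does not say what the replacement costs. Suppose that some aggregator handles $n$ messages of $b$ bits with a state of $b$ bits. A sum can imitate it by encoding the whole multiset of messages, which takes on the order of $\min\{nb,\,2^b\log n\}$ bits. This defeats the purpose of a compact factor feature. The rank assumption leaves a related gap. The experiments of Zhang et al. (2023) use parity and budget factors, and both families need exponentially many rank-1 terms in a maximum.

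In this paper, we show that sum pooling is universal at polynomial cost in bits, once it may be repeated. We use one detail of the FGNN layer: a message may depend on the current feature of the node that receives it. A node can therefore question its neighbours adaptively.

Our main result, Theorem 6, concerns an arbitrary function $f(x_1,\dots,x_n)$. Suppose that the effect of any subset of the inputs on $f$ can be summarized in $b$ bits. The summaries for different subsets need not be related. We prove that $\mathrm{poly}(b,\log n)$ layers of max pooling locate the input in a product set on which
$$
f(x)=\rho\Big(\sum_{i=1}^n w_i(x_i)\Big),\qquad w_i(x_i)\in\{-1,0,1\}^r,\qquad r=O\big(b(b+\log n)\big).
$$
Thus small summaries force additive structure, although the hypothesis mentions no algebraic operation. If the summaries are only accurate to $\eta$, the formula holds with error $n\eta\cdot\mathrm{poly}(b,\log n)$.

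The theorem has two consequences for FGNNs. First, on factor graphs of degree at most $n$, every order-invariant recurrent aggregator with finitely many states can be replaced by sums with polynomial overhead and without node identifiers. A single aggregator with a bounded real state and a Lipschitz output can be replaced approximately. Second, the state needed for belief propagation is controlled by the ranks of the *matrices* obtained by unfolding a factor. In particular, a hard constraint of CP rank $R$, with signed terms allowed, admits both Sum-Product and Max-Product updates from a state that is polynomial in $R$ and polylogarithmic in the order, the numerical range and the inverse error.

Depth is needed for such a statement. For every aggregator on fewer than $n\log n$ bits, there is a constraint that it cannot compute in one layer, although another commutative and associative aggregator computes it with $O(\log n)$ bits.

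These are results about representation. The maps between the pooling operations are unrestricted, and we do not claim that they are small or easy to learn.

## 2. Related work

Efficient message updates are known for several families of higher-order factors. These include linear constraint nodes (Potetz and Lee, 2008), cardinality potentials (Tarlow et al., 2010) and linear envelopes (Kohli and Kumar, 2010). Zhang et al. (2023) use the last family to express Max-Product in an FGNN. Each of these works starts from a factor that is given through additive statistics. Theorem 6 goes in the opposite direction and derives such statistics from a bound on information.

Sum and max pooling were shown to be universal by Zaheer et al. (2017), Qi et al. (2017) and Xu et al. (2019). Wagstaff et al. (2019) showed that one continuous sum layer needs dimension $n$ to represent all continuous set functions. Richer choices include combinations of aggregators (Corso et al., 2020), order-invariant recurrent networks (Cohen-Karlik et al., 2020) and learned commutative monoids (Ong and Veličković, 2022). Rosenbluth et al. (2023) separate sum from other aggregators when one network must serve graphs of all sizes. This is consistent with our bounds, which grow with $\log n$. Grohe and Rosenbluth (2024) study messages that depend on the receiver. Our cost model, with bounded states and unrestricted local maps, follows Loukas (2020) and Rohatgi et al. (2024).

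The closest results come from streaming and communication complexity. Feldman et al. (2010) show that an order-invariant streaming computation can be merged along any tree, using a merge operation tailored to the function. Ganguly (2008) and Li et al. (2014) turn algorithms that tolerate deletions into linear sketches, and Kallaugher and Price (2020) show the limits of that equivalence. Hatami et al. (2018) turn protocols for XOR functions into parity decision trees. In these linearization results a group already acts on the inputs. Here no input can be deleted or cancelled. To our knowledge, no simulation polynomial in $b$ and $\log n$ was known in this setting, even for commutative monoids.

The proof borrows several ideas:

- Exchanges are found by a pigeonhole argument, as in Eisenbrand and Shmonin (2006), and counted as in the sampling lemma of Gärtner and Welzl (2001).
- The potential in Proposition 3 is the count of shattered sets that Alon et al. (2021) use for partial concept classes.
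- Reserving a small flexible structure follows the absorbing method (Rödl et al., 2006).
- Exchanges are scheduled by the Steinitz lemma, as in Eisenbrand and Weismantel (2020).
- The greedy basis in Proposition 10 comes from Bodlaender et al. (2015).

## 3. Preliminaries

In this section, we describe the computation at one node and the quantity that controls its cost. We write $[n]=\{1,\dots,n\}$, and $\log$ has base two.

### 3.1 Factor graph neural networks and pooling

The Variable-to-Factor module of an FGNN updates the feature $g_c$ of a factor $c$ by
$$
\tilde g_c=\operatorname*{AGG}_{i}\ \mathcal Q(t_{ci})\,\mathcal M([g_c,f_i]),
$$
where $f_i$ is the feature of a neighbouring variable and $t_{ci}$ is an edge feature. The Factor-to-Variable module has the same form. We allow a message to be any function of $(t_{ci},g_c,f_i)$, and a node to apply any map to its old feature and the pooled value. With finitely many edge features, every message function has the displayed form: $\mathcal M$ lists the candidates and $\mathcal Q$ selects one.

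Consider one node with $n$ edges, where edge $i$ holds an input $x_i\in X_i$. A *pooling network* starts with an empty feature $g$. In each layer, edge $i$ computes an integer vector $m_i(g,x_i)$, and the coordinatewise sum or maximum of these vectors is appended to $g$. The output is a function of the final $g$, whose length in bits is the *state size*. The network is *anonymous* if the maps $m_i$ do not depend on $i$.

A *recurrent aggregator* reads messages one at a time, updates a state by $h\leftarrow U(h,m)$ from a fixed initial state, and outputs a function of the final state. It is *order-invariant* if the output does not depend on the order of the messages. Every commutative and associative operation, with an identity adjoined, is an example.

### 3.2 Cut entropy

Let $f:X_1\times\dots\times X_n\to Y$, where the $X_i$ are nonempty and $Y$ is a metric space in which infinite distances are allowed. For $S\subseteq[n]$, write $X_S=\prod_{i\in S}X_i$. The *unfolding* of $f$ at $S$ is the matrix with rows indexed by $X_S$ and columns indexed by $X_{[n]\setminus S}$. The distance between two rows is
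$$
\Delta_S(\alpha,\beta)=\sup_{y\in X_{[n]\setminus S}}\operatorname{dist}\big(f(\alpha,y),f(\beta,y)\big).
$$
We omit $S$ when it is clear. These distances satisfy the triangle inequality. They do not increase when $\alpha$ and $\beta$ are extended by the same values on further positions.

For an integer $b\ge1$, we say that $f$ has *cut entropy at most $b$ at tolerance $\eta$* if every $X_S$ can be partitioned into at most $2^b$ classes of $\Delta_S$-diameter at most $\eta$. At tolerance zero, this says that every unfolding has at most $2^b$ distinct rows. An order-invariant recurrent aggregator with $2^b$ states has this property, because it can read the messages in $S$ first.

A *move* replaces the values $\alpha$ on some set of positions by values $\beta$ with $\Delta(\alpha,\beta)\le\eta$. A move is available whatever the other positions hold.

We use the following form of the Steinitz lemma.

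**Steinitz lemma (Grinberg and Sevast'yanov, 1980).** *Fix a norm on $\mathbb R^r$. Finitely many vectors of norm at most one that sum to zero can be ordered so that every partial sum has norm at most $r$.*

## 4. Proposed Method

In this section, we construct a pooling network for any function of small cut entropy, and then apply it to aggregators and to belief propagation. All proofs are in the appendix.

The plan is as follows. Small cut entropy implies that a change to one input can usually be offset by changing a few others. With max pooling, we read a small number of inputs that together behave like counters, until every change that remains possible can be offset against these counters. One sum then records the total offset. Two inputs with the same total are connected by a short sequence of moves.

Throughout Sections 4.1–4.3, $f$ has cut entropy at most $b$ at tolerance $\eta\ge0$, and
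$$
q=\min\{2^b,\max_i|X_i|\},\qquad \ell=\lceil\log(2nq^2)\rceil,\qquad K=12b\ell+2,\qquad D=8Kb+1 .
$$
Note that $\ell=O(b+\log n)$.

If $|X_i|>2^b$, we *round* $x_i$ to a fixed representative of its class for $S=\{i\}$. Rounding all inputs takes at most $n$ moves and leaves at most $q$ values at each position. We fix an order on these values. The construction works with rounded inputs, while the supremum defining $\Delta_S$ still ranges over all original inputs.

### 4.1 Flips and Registers

A *flip* $e$ is a position together with two rounded values $e^0<e^1$ for it. There are fewer than $2^\ell$ flips. A set $E$ of flips is *scattered* if its positions are distinct. We then identify $\{0,1\}^E$ with the corresponding assignments to those positions.

A scattered set $E$ *absorbs* a flip $e$ at another position if there are $\alpha,\beta\in\{0,1\}^E$ with
$$
\Delta\big((\alpha,e^0),(\beta,e^1)\big)\le\eta .
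$$
In that case, every scattered superset of $E$ that avoids the position of $e$ also absorbs $e$.

**Lemma 1.** *In a scattered set $E$, all but at most $b$ of the flips $e$ are absorbed by $E\setminus\{e\}$.*

This lemma and the rounding step are the only uses of the hypothesis. It therefore suffices to assume the entropy bound for sets of at most $b+1$ positions.

An absorbing set can be used only when it holds the right pattern. The next object lets us reset a flip many times. A *register* consists of a flip $e$, called its *head*, and $2K$ *cells*. The cells are pairwise disjoint sets of positions that avoid the position of $e$. Each cell $j$ has two assignments $\mathrm{empty}_j$ and $\mathrm{full}_j$, possibly equal, such that
$$
\Delta\big((e^1,\mathrm{empty}_j),(e^0,\mathrm{full}_j)\big)\le\eta. \tag{1}
$$
We think of (1) as passing a token between the head and the cell.

A partial assignment *contains* the register if it gives the head one of its two values, makes cells $1,\dots,K$ full, and makes the other $K$ cells empty.

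**Lemma 2.** *For every scattered set $E$ of at least $D$ flips, some assignment in $\{0,1\}^E$ contains a register whose head belongs to $E$.*

### 4.2 Finding Registers with Max Pooling

Lemma 2 finds a register in some assignment, but we need one in the actual input $x$.

The node maintains a set $Z$ of *read* positions, whose values it knows. For each unread position $i$, it maintains a set $L_i$ known to contain $x_i$. Initially $Z$ is empty and $L_i$ contains all rounded values. A flip is *live* if its position $i$ is unread and both of its values lie in $L_i$.

A *probe* specifies a set $F_i$ of values for every unread position.

- If some unread $i$ has $x_i\in F_i$, the probe returns the least such $i$ together with $x_i$, and $i$ is added to $Z$.
- Otherwise, it returns "none", and $F_i$ is removed from each $L_i$.

A probe is one max layer of $\ell$ bits. Indeed, an unread position whose value is its $j$th and lies in $F_i$ sends $(n-i)q+j$, and every other position sends zero.

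**Proposition 3.** *Let $U$ be a set of live flips. With at most $\ell D$ probes, the node can reach one of two outcomes: the newly read values contain a register with head in $U$, or no flip of $U$ is live.*

Let $B$ be the set of heads of the registers found so far. Different calls read different positions, so these registers are disjoint. A flip is *open* if it is live and is not absorbed by $B$. A flip that is not open never becomes open again. By choosing $U$ suitably, we make both outcomes of Proposition 3 useful.

**Proposition 4.** *With at most $6b$ calls to Proposition 3, the node can reduce the number of open flips to at most half its value.*

After at most $\ell$ applications, no flip is open and $|B|\le6b\ell$.

### 4.3 The Pooling Network

Once no flip is open, the unread inputs matter only through a sum.

**Proposition 5.** *Suppose that no flip is open and $|B|\le6b\ell$. There are maps $w_i:L_i\to\{-1,0,1\}^B$ for $i\notin Z$ with the following property. Let $x$ and $y$ take the read values on $Z$ and values in $L_i$ elsewhere, and suppose that*
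$$
\sum_{i\notin Z}w_i(x_i)=\sum_{i\notin Z}w_i(y_i).
$$
*Then $\Delta_S(x_S,y_S)\le20nb\ell\eta$ for every $S$ that contains $Z$ and all positions where $x$ and $y$ differ.*

The complete network is given in Algorithm 1. Every choice is made by a fixed rule from the preceding answers, and short runs are padded with idle layers.

> **Algorithm 1: The pooling network**
>
> 1. Round the inputs.
> 2. **Max layers:** while some flip is open, apply Proposition 4.
> 3. **Sum layer:** pool $\sigma=\sum_{i\notin Z}w_i(x_i)$.
> 4. Output $f(y)$, where $y$ is the first rounded input that gives the same answers to the probes and the same $\sigma$.

This yields our main result.

**Theorem 6.** *Let $f$ have cut entropy at most $b$ at tolerance $\eta$, and put $\varepsilon=21nb\ell\eta$.*

1. *There is a pooling network whose output is within $\varepsilon$ of $f(x)$ for every $x$. It has at most $700b^3\ell^3$ max layers of $\ell$ bits each, followed by one sum layer with messages in $\{-1,0,1\}^{6b\ell}$. Its state size is $O(b^3\ell^4)$.*
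2. *After two such networks in sequence, every edge $i$ can compute, from $g$ and $x_i$, an assignment $y$ to the other positions with $\Delta_{[n]\setminus\{i\}}(x_{[n]\setminus\{i\}},y)\le\varepsilon$.*

*Both statements are exact when $\eta=0$.*

The inputs that give fixed answers to the probes form a product set. Hence, if every unfolding of a factor has at most $2^b$ distinct rows, its domain splits into $2^{O(b^3\ell^4)}$ product sets. On each of them the factor is a function of $6b\ell$ signed counts.

For a symmetric function, neither max pooling nor knowledge of the positions is needed.

**Proposition 7.** *Suppose also that all $X_i$ are equal and $f$ is invariant under permutations of its inputs. Then the accuracy in Theorem 6(1) is attained by an anonymous network with $O(b^3\ell^4)$ sum layers, no max layers, and state size $O(b^3\ell^5)$.*

### 4.4 FGNN for General Aggregators

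Every node of a factor graph can run Proposition 7 on its incoming messages at the same time.

**Corollary 8.** *Consider an FGNN with $T$ layers, node features and messages of $b$ bits, and order-invariant recurrent aggregators with at most $2^b$ states. For every $n$, there is an FGNN using only sum aggregation that computes exactly the same outputs on all factor graphs of maximum degree at most $n$. It has $T\cdot\mathrm{poly}(b,\log n)$ layers and features of $\mathrm{poly}(b,\log n)$ bits. It uses no node identifiers and no additional edge features.*

For a bounded real state with a Lipschitz output, cut entropy grows only logarithmically with the inverse tolerance. This offsets the factor $n$ in the error of Theorem 6.

**Corollary 9.** *Consider an order-invariant recurrent aggregator on $n$ messages, with states in $[-1,1]^k$ and outputs in a metric space. Suppose that, for every fixed sequence of remaining messages, its output is a $\Lambda$-Lipschitz function of the current state in the maximum norm, where $\Lambda\ge1$. For $0<\varepsilon\le1$, an anonymous network of sum layers approximates it uniformly within $\varepsilon$, with depth and state size polynomial in $k$ and $\log(2n\Lambda/\varepsilon)$.*

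### 4.5 FGNN for Max-Product and Sum-Product Belief Propagation

We now return to a factor $\phi=\exp\theta$ on $n$ variables with $d$ states each. The log-potential $\theta$ and the incoming log-messages $\mu_i(a)$ take values in $[-M,M]\cup\{-\infty\}$, where $M\ge1$. The factor is fixed, and edge $i$ holds the input $\mu_i$.

Let $\bigoplus$ denote maximum for Max-Product and log-sum-exp for Sum-Product. The outgoing messages are
$$
m_{c\to i}(a)=\bigoplus_{x:\,x_i=a}\Big[\theta(x)+\sum_{j\ne i}\mu_j(x_j)\Big].
$$
They are values of the single function
$$
f(\mu)=\bigoplus_x\Big[\theta(x)+\sum_j\mu_j(x_j)\Big], \tag{2}
$$
obtained by setting $\mu_i$ to zero at $a$ and to $-\infty$ elsewhere. We place $-\infty$ at infinite distance from every real number, so an approximation must identify impossible states correctly.

**Proposition 10.** *Let $R\ge1$, $Q=2ndMR$ and $0<\eta\le1$. The cut entropy of (2) at tolerance $\eta$ is bounded as follows.*

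- *(a) It is $O(R\log(Q/\eta))$ if every unfolding has the form $\theta(x_S,y)=\bigoplus_{z=1}^R[u_z(x_S)+v_z(y)]$, with $u_z,v_z$ valued in $\mathbb R\cup\{-\infty\}$. This means max-plus rank at most $R$ for Max-Product, and nonnegative rank at most $R$ for Sum-Product.*
- *(b) It is $O(R^2\log(Q/\eta))$ for both algorithms if $\phi$ takes values in $\{0,1\}$ and every unfolding of $\phi$ has ordinary rank at most $R$.*
- *(c) It is $O(RM+R\log(Q/\eta))$ for Sum-Product if $\theta$ is finite and every unfolding of $\phi$ has ordinary rank at most $R$.*

Combining this with the second part of Theorem 6 gives all outgoing messages at once.

**Corollary 11.** *Let $0<\varepsilon\le1$. In cases (a) and (b), there is a pooling network after which every edge $i$ computes $m_{c\to i}$ within $\varepsilon$ from $g$ and $\mu_i$. Its depth and state size are polynomial in $R$ and $\log(2ndM/\varepsilon)$. In case (c), the same holds with an additional polynomial dependence on $M$. In cases (a) and (b), Max-Product is computed exactly if all finite log-potentials and incoming messages are integers.*

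A CP decomposition with $R$ terms bounds the rank of every unfolding by $R$. Case (b) therefore shows that, for hard constraints, the low-rank assumption made for Sum-Product also gives a small state for Max-Product.

The Max-Product construction of Zhang et al. (2023) is exact on real messages and bounds the number of parameters. Its features, however, grow with the number $Z_c$ of terms in a decomposition of the whole tensor. Case (a) always holds with $R\le Z_c$, and the gap can be exponential. A parity check has $R=2$ and $Z_c=2^{n-1}$. The constraint that at most $k$ binary variables equal one has $R\le k+1$ and $Z_c=\binom nk$. In these examples, a product set of feasible assignments contains at most one feasible parity assignment, or at most one assignment of weight $k$, respectively.

### 4.6 One Layer Is Not Enough

The final result explains why a learned aggregator can help in a shallow network. It applies to every operation fixed in advance, whether or not that operation is commutative or associative.

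**Theorem 12.** *Let $n\ge9$ and $s<n\log n$, and fix any map $\mathrm{AGG}:(\{0,1\}^s)^n\to\{0,1\}^s$. There is a constraint $\phi:[n^2]^n\to\{0,1\}$ with the following properties.*

1. *It is computed in one layer by a commutative and associative aggregator on $O(\log n)$ bits.*
2. *It is not of the form $\rho(\mathrm{AGG}(m_1(x_1),\dots,m_n(x_n)))$ for any maps $m_i$ and $\rho$.*

## 5. Conclusion

We proved that a function whose subsets of inputs have short summaries becomes a function of a few signed counts after a few layers of max pooling. As a result, sums simulate every finite-state order-invariant recurrent aggregator in an FGNN, with overhead polynomial in the number of bits and in the logarithm of the degree. No fixed aggregator does this in one layer. The same theorem bounds the state needed for belief propagation by ranks of unfoldings.

Several questions remain open. We have not determined the best exponents or the least depth, and the local maps in our construction may be very large. Cut entropy is also only a sufficient condition for a small deep network. A natural necessary condition is low two-way communication complexity across every cut, and we do not know whether it is sufficient.

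## Appendix A. Proof of propositions

### A.1 Flips and registers

**Proof of Lemma 1.** Suppose that $E'\subseteq E$ consists of $b+1$ flips, none of which is absorbed by the rest of $E$. The $2^{b+1}$ assignments in $\{0,1\}^{E'}$ lie in at most $2^b$ classes, so two distinct assignments are within distance $\eta$. They differ at some $e\in E'$. Thus $E'\setminus\{e\}$ absorbs $e$, and so does $E\setminus\{e\}$. This is a contradiction. ∎

**Proof of Lemma 2.** Order $E$ uniformly at random. Let $e$ be the first flip, and divide the next $8Kb$ flips into $4K$ groups $G_j$ of size $2b$.

Given the set $G_j\cup\{e\}$, the flip $e$ is uniform in it. By Lemma 1, $G_j$ fails to absorb $e$ with probability at most $b/(2b+1)<1/2$. Hence some ordering has at least $2K$ groups that absorb $e$.

Use the positions of $2K$ such groups as cells. The two patterns witnessing absorption give the full and empty assignments in (1). Make the first $K$ cells full and the others empty, and set the head and all remaining flips arbitrarily. ∎

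### A.2 Finding registers

**Proof of Proposition 3.** Call a partial assignment *barren* if it contains no register with head in $U$. A restriction of a barren assignment is barren.

For a partial assignment $p$, let $\Phi(p)$ count the scattered sets $E\subseteq U$ that avoid the positions of $p$ and for which $p\cup\alpha$ is barren for every $\alpha\in\{0,1\}^E$. By Lemma 2, every counted set has fewer than $D$ elements. Therefore
$$
\Phi(\varnothing)\le(|U|+1)^{D-1}\le2^{\ell(D-1)}.
$$
If $p$ is barren, the empty set is counted, so $\Phi(p)\ge1$.

For $e\in U$ at a position outside $p$, we claim that
$$
\Phi(p\cup e^0)+\Phi(p\cup e^1)\le\Phi(p). \tag{3}
$$
A set $E$ counted by either term on the left is counted on the right. If it is counted by both, then $E\cup\{e\}$ is also counted on the right. These additional sets use the position of $e$, so they differ from all sets counted on the left. This proves (3).

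Now let $p$ be the assignment read during the current call, initially empty. If $p$ is not barren, stop with the first outcome. Otherwise, for each $e\in U$ at an unread position, mark the smaller value $e^j$ that satisfies $\Phi(p\cup e^j)\le\Phi(p)/2$. At least one value qualifies by (3). Probe with $F_i$ equal to the set of marked values at position $i$.

If the answer is "none", every flip of $U$ at an unread position loses a value, and we stop with the second outcome. Otherwise, $p$ gains a marked value and $\Phi(p)$ is at least halved. After $\ell(D-1)+1\le\ell D$ such answers we would have $\Phi(p)<1$, so the first outcome is reached by then. ∎

**Proof of Proposition 4.** Let $\mathcal O$ be the set of open flips at the start, and let $m=|\mathcal O|>0$. Both stay fixed in this proof, while $B$ grows.

A *chain of length $t$ over $B$* is a sequence $e_1,\dots,e_t$ in $\mathcal O$ such that:

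- its positions are distinct and avoid those of $B$;
- no $e_j$ is absorbed by $B\cup\{e_1,\dots,e_{j-1}\}$.

Let $N_t(B)$ be the number of these chains.

A fixed set of $t$ flips has at most $b^t$ orderings that are chains. Indeed, the last flip of a chain is not absorbed by the others, which leaves at most $b$ choices by Lemma 1. The same argument then applies to the remaining flips. For $t=6b$ we obtain
$$
N_t(B)\le\binom mt b^t\le\Big(\frac{3mb}{t}\Big)^t=\Big(\frac m2\Big)^t .
$$

We maintain the inequality $N_t(B)\le(m/2)^t$ while decreasing $t$. Suppose that $t\ge2$. Every currently open flip is a chain of length one, so
$$
\sum_{e\text{ open}}N_{t-1}(B\cup\{e\})\le N_t(B)\le(m/2)^t.
$$
Let $U$ consist of the open flips with $N_{t-1}(B\cup\{e\})\le(m/2)^{t-1}$. At most $m/2$ open flips lie outside $U$.

Apply Proposition 3 to $U$. In its second outcome, at most $m/2$ flips remain open, and we stop. In its first outcome, add the new head to $B$. The inequality then holds with $t-1$ in place of $t$.

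If we reach $t=1$, the number of open flips is at most $N_1(B)\le m/2$. In every case fewer than $6b$ calls are made. ∎

### A.3 Recovering the function from one sum

**Proof of Proposition 5.** Put $r=|B|$, so that $K\ge2r+2$. For each unread $i$, let $o_i$ be the least element of $L_i$, and set $w_i(o_i)=0$.

For any other $a\in L_i$, the flip between $a$ and $o_i$ is live and not open, so $B$ absorbs it. Choose the first pair $\alpha_{i,a},\beta_{i,a}\in\{0,1\}^B$ with
$$
\Delta\big((\alpha_{i,a},a),(\beta_{i,a},o_i)\big)\le\eta, \tag{4}
$$
and set $w_i(a)=\beta_{i,a}-\alpha_{i,a}$.

We transform $x$ into $y$ by moves. At every moment, each register is described by a pair $(t,h)$. Here $t\in\{0,1\}$ is the value of its head, cells $1,\dots,h$ are full, and the other cells are empty. Its initial pair is $(t_0,K)$, and we call $t+h-t_0-K$ its *surplus*.

By (1), one move changes $(1,h)$ to $(0,h+1)$ or back, whenever $0\le h<2K$. This toggles the head and preserves the surplus. If the surplus is $u$ with $|u|\le2r+1$, then both values of $t$ give
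$$
h=K+u+t_0-t\in[K-2r-2,\ K+2r+2]\subseteq[0,2K].
$$
Consequently, *whenever all surpluses have absolute value at most $2r+1$, the heads can be put in any pattern by at most $r$ moves, without changing a surplus.*

For each position where $x_i\ne y_i$, let $v_i=w_i(x_i)-w_i(y_i)$. These vectors have maximum norm at most two and sum to zero. By the Steinitz lemma, they can be ordered so that every partial sum has maximum norm at most $2r$. Process the positions in this order, with two steps at position $i$.

1. If $x_i\ne o_i$, put the heads in pattern $\alpha_{i,x_i}$ and apply (4). Position $i$ becomes $o_i$, and the vector of surpluses increases by $w_i(x_i)$.
2. If $y_i\ne o_i$, put the heads in pattern $\beta_{i,y_i}$ and apply (4) in reverse. Position $i$ becomes $y_i$, and the vector of surpluses decreases by $w_i(y_i)$.

Between positions, the surplus vector is a partial sum of the $v_i$. Between the two steps, it differs from such a sum by a vector of norm at most one. Its norm therefore never exceeds $2r+1$, and all the required patterns can be set.

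At the end, every surplus is zero. Restore each head to its initial value. This forces $h=K$, so all read positions hold their original values and the current assignment is $y$.

We used at most $2n(r+1)+r\le20nb\ell$ moves. Each is a move on a subset of $S$, so the triangle inequality for $\Delta_S$ completes the proof. ∎

**Proof of Theorem 6.** Write $\hat x$ for the rounded input. Algorithm 1 makes at most $6b\ell$ calls to Proposition 3. Since $D\le113b^2\ell$, the number of probes is at most
$$
6b\ell\cdot\ell D\le700b^3\ell^3.
$$
The sum takes $O(b\ell\log(2n+1))$ further bits.

The sets $Z$ and $L_i$, the registers and the maps $w_i$ depend only on the answers to the probes. Proposition 5 therefore applies to $\hat x$ and the input $y$ chosen in the last step. Rounding contributes at most $n\eta$, which proves the first part.

For the second part, first let $i\notin Z$. Edge $i$ chooses the first rounded input $y$ that gives the same answers and the same sum, and that also satisfies $y_i=\hat x_i$. Such an input exists because $\hat x$ is one. Apply Proposition 5 with $S=[n]\setminus\{i\}$ and add the rounding error.

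The edges in $Z$ are served by a second run. Apply Algorithm 1 to the function that maps $x_{[n]\setminus Z}$ to its row in the unfolding of $f$, with the supremum distance on rows. For subsets of $[n]\setminus Z$, this function has the same distances $\Delta_S$ as $f$. It therefore satisfies the same entropy bound, and we use the same rounding.

The second run supplies an assignment $y'$ with
$$
\Delta_{[n]\setminus Z}(\hat x_{[n]\setminus Z},y')\le20nb\ell\eta.
$$
If $Z=[n]$, take $y'$ to be empty. An edge $i\in Z$ outputs $y'$ together with the known values $\hat x_{Z\setminus\{i\}}$. Including rounding, the error is at most $\varepsilon$. ∎

### A.4 General aggregators

**Proof of Proposition 7.** Use the same rounding and the same order of values at all positions. Since $f$ is symmetric, permuting positions preserves distances, absorption and the definition of a register.

A permutation of the unread positions fixes everything already read. By induction along Algorithm 1, it also preserves the live flips, the sets $\mathcal O$ and $U$, and the counts $N_t$ and $\Phi$. The rules for marking values and choosing witnesses in (4) do not refer to the index of an unread position. Hence all unread positions have the same set $L$, the same set $F$ in each probe, and the same final map $w$.

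An anonymous sum layer counts the inputs in any specified set of values. Subtracting the known read values gives the count among unread inputs. By binary search, $O(\ell)$ counts either find a value in $F$ that occurs among the unread inputs or show that none occurs.

In the first case, regard that value as occupying the first unread position. The resulting answers are exactly those of Algorithm 1 on a rearrangement of the input, with the read values placed first in their order of discovery. This rearrangement has the same value of $f$.

For the last layer, extend $w$ by zero outside $L$, sum it over all inputs, and subtract the contributions of the read values. Each probe has been replaced by $O(\ell)$ layers of $O(\ell)$ bits, which gives the stated bounds. ∎

**Proof of Corollary 8.** We simulate one module at a time. Each node keeps an unchanged copy of its current feature, so the original message on every edge can be recomputed in each layer of the simulation.

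One sum layer tells each node its degree. For that degree, the output of its aggregator is a symmetric function of the messages, with cut entropy at most $b$ at tolerance zero. The node runs Proposition 7, with $\ell=O(b+\log n)$. Each new message depends only on the original message and the state of the receiver, as the architecture permits.

Pad all runs to a common length. Every node then applies the original update and discards its working state. ∎

**Proof of Corollary 9.** Divide $[-1,1]^k$ into cubes of side at most $\eta/\Lambda$. Classify $x_S$ by the cube that contains the state after the messages in $S$ have been read. Order invariance and the Lipschitz condition give cut entropy $b=O(k\log(2\Lambda/\eta))$ for $0<\eta\le1$.

Take $\eta=(\varepsilon/(2nk\Lambda))^C$. For a sufficiently large absolute constant $C$, we have $21nb\ell\eta\le\varepsilon$. Apply Proposition 7. ∎

### A.5 Belief propagation

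**Proof of Proposition 10.** Fix $S$. Write $\mu_S(x_S)=\sum_{i\in S}\mu_i(x_i)$, and define
$$
\nu(y)=\bigoplus_{x_S}\big[\theta(x_S,y)+\mu_S(x_S)\big].
$$
Both maximum and log-sum-exp are 1-Lipschitz in the maximum norm. Hence
$$
\Delta_S(\mu_S,\mu'_S)\le\max_y\operatorname{dist}(\nu(y),\nu'(y)),
$$
and it suffices to classify the vectors $\nu$.

Put $A=(n+1)M+n\ln d$. Every finite $\nu(y)$ lies in $[-A,A]$. So does every finite $\bigoplus$-sum of the values $\mu_S(x_S)$ over a set of assignments.

*Case (a).* Discard terms for which $v_z$ is identically $-\infty$, and shift the others so that $\max_yv_z(y)=0$. Then
$$
\nu(y)=\bigoplus_z[h_z+v_z(y)],\qquad h_z=\bigoplus_{x_S}[u_z(x_S)+\mu_S(x_S)]\le A .
$$
Delete the terms with $h_z<-A-\ln(8R/\eta)$. For Max-Product this changes nothing. For Sum-Product it removes at most an $\eta/8$ fraction of any nonzero $\exp\nu(y)$, and so changes a finite $\nu(y)$ by at most $\eta/4$. Values equal to $-\infty$ are unchanged.

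For each $z$, record whether it was deleted. If it was not, record the interval containing $h_z$ in a grid of step $\eta/2$. Inputs with the same record have vectors $\nu$ within distance $\eta$. The record takes $O(R\log(Q/\eta))$ bits.

*Case (b).* A row of the unfolding of $\phi$ is determined by its entries in at most $R$ basis columns. Thus there are at most $2^R$ distinct rows. Give each distinct row $\xi$ the weight $h(\xi)=\bigoplus\mu_S(x_S)$, taken over the assignments with that row. Discard rows of weight $-\infty$.

Scan the remaining rows in order of decreasing weight, and keep a row if it is linearly independent of those already kept. This gives a basis $\xi_1,\dots,\xi_k$ with $k\le R$. Every remaining row has an expansion
$$
\xi=\sum_j\gamma_j\xi_j,\qquad \gamma_j=0\ \text{ unless }\ h(\xi_j)\ge h(\xi).
$$
Cramer's rule, applied to a nonsingular $k\times k$ submatrix with entries in $\{0,1\}$, gives $|\gamma_j|\le R!$.

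If $\xi(y)=1$, then $\xi_j(y)=1$ for some basis row of at least the same weight. For Max-Product it follows that
$$
\nu(y)=\max\{h(\xi_j):\xi_j(y)=1\}.
$$
It suffices to record the basis and its weights in a grid of step $\eta$.

For Sum-Product, put $W_j=\exp\lfloor h(\xi_j)\rfloor$. Substituting the expansions gives
$$
\exp\nu(y)=\sum_jc_jW_j\xi_j(y),\qquad |c_j|\le3\cdot2^RR!,
$$
with coefficients $c_j$ that do not depend on $y$. Since the original sum has nonnegative terms, we also have $\exp\nu(y)\ge W_j\xi_j(y)$ for every $j$.

Record the basis, the numbers $\lfloor h(\xi_j)\rfloor$, and the $c_j$ in a grid of step $\eta/R$. Two inputs with the same record satisfy
$$
|\exp\nu(y)-\exp\nu'(y)|\le\eta\min\{\exp\nu(y),\exp\nu'(y)\}.
$$
Thus $\nu(y)$ and $\nu'(y)$ are both $-\infty$ or differ by at most $\eta$. For either algorithm, the record takes $O(R^2\log(Q/\eta))$ bits.

*Case (c).* Let $h=\bigoplus_{x_S}\mu_S(x_S)$. The inputs with $h=-\infty$ form one class. For the others, $\exp(\nu-h)$ is a convex combination of rows of the unfolding of $\phi$. It lies in a fixed space of dimension at most $R$, and its entries lie in $[\exp(-M),\exp M]$.

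By the usual volume bound, these vectors can be covered by $(1+8\exp(2M)/\eta)^R$ balls of radius $\eta\exp(-M)/4$ in the maximum norm. Within one ball, their logarithms differ by at most $\eta/2$. Record the ball, and record $h$ in a grid of step $\eta/2$. This gives the stated bound. ∎

**Proof of Corollary 11.** Take $\eta=(\varepsilon/Q)^C$, and let $b$ be the bound from Proposition 10. Since $\ell=O(b+\log n)$, a sufficiently large absolute constant $C$ gives $21nb\ell\eta\le\varepsilon$.

By Theorem 6(2), edge $i$ obtains substitute messages on the other edges. They preserve (2) within $\varepsilon$ for every possible $\mu_i$. The edge evaluates (2) with $\mu_i$ equal to zero at $a$ and $-\infty$ elsewhere, which gives $m_{c\to i}(a)$ within $\varepsilon$. For integer Max-Product data, take $\varepsilon=1/3$ and round. ∎

### A.6 The lower bound for one layer

**Proof of Theorem 12.** Put $d=n^2$ and $N=n^4$. Call a set $C$ of $N$ words in $[d]^n$ *good* if any two of its words agree in at most eight positions.

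Two independent uniform words agree in at least nine positions with probability at most $\binom n9d^{-9}\le n^{-9}$. By a union bound, $N$ independent words form a good set with probability at least $1/2$. The number of good sets is therefore at least
$$
\frac{d^{nN}}{2\,N!}\ge\Big(\frac{d^n}{N}\Big)^N=2^{N(2n-4)\log n}.
$$

The indicator of a good set has the first property. Let position $i$ send the set $\{c\in C:c_i=x_i\}$, aggregate by intersection, and accept if the result is nonempty. An intersection with at least two elements constrains at most eight positions. The aggregator thus has at most $(nd+1)^8+N+1$ states, which take $O(\log n)$ bits.

It remains to count the $N$-element sets that can be recognized with the fixed map $\mathrm{AGG}$. There are $2^{snd}$ choices of the maps $m_i$. Once they are fixed, a recognized set is a union of fibres of the pooled value. It is determined by the pooled values of its $N$ words, which leaves at most $2^{sN}$ possibilities.

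If every good set were recognized, we would have
$$
s(n^3+n^4)\ge n^4(2n-4)\log n .
$$
For $n\ge9$ this implies $s\ge n\log n$, contrary to the assumption. Some good set therefore has the second property as well. ∎
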